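# Symmetric-cone multiplicative updates generically avoid regular stationary points with an active curved constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric-cone multiplicative update (SCMU) algorithm of Soh and Varvitsiotis never increases the squared loss, and its interior fixed points are stationary. We show that on the curved part of the boundary it generically misses regular stationary points. For every symmetric cone, almost every matrix and almost every initialization, the undamped iterates do not converge to any regular KKT point at which a simple component of a factor and its multiplier are both nonzero. Here *regular* means that these components are strictly complementary and that neither family of factors lies in a proper face. For a single second-order cone regularity can be dropped: for generic data, a KKT limit almost surely represents a partial sum of the singular value decomposition.

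We also prove that the loss almost surely stays bounded away from its minimum in two settings. The first is the strongly convex subproblem with a strictly complementary active curved constraint. The second is factorization of a generic matrix over one second-order cone, when the best approximation is positive and is not such a partial sum. This covers almost all small positive perturbations of the slack matrix of a regular $n$-gon, $n\ge4$.

## 1 Introduction

A factorization of a nonnegative matrix $X\in\mathbb R^{m\times n}$ over a self-dual cone $\mathcal K$ consists of elements $a_i,b_j\in\mathcal K$ with $X_{ij}=\langle a_i,b_j\rangle$. Factorizations of slack matrices correspond to conic lifts of polytopes [GPT], and this has motivated algorithms for the problem

$$\min\ f=\tfrac12\sum_{i,j}\big(X_{ij}-\langle a_i,b_j\rangle\big)^2\quad\text{s.t. } a_i,b_j\in\mathcal K .$$

For the orthant, the best-known method is that of Lee and Seung [LS]. Soh and Varvitsiotis extended it to positive semidefinite matrices [SV1] and then, as the SCMU algorithm, to all symmetric cones [SV2].

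**Convergence of multiplicative updates.** The results of [SV1, SV2] are that $f$ is non-increasing and that fixed points in the interior of the cone are stationary. They leave open whether the iterates can find solutions at which the cone constraint matters. On the orthant with one family of factors fixed, the iterates do converge to a minimizer, even on the boundary [DP, E].

The closest negative results known to us concern affine scaling, which can converge to non-optimal boundary points of particular semi-infinite and semidefinite programs [V, M, MV].

**Contributions.** We show that for the SCMU algorithm such failure is generic.

- For every symmetric cone and almost every $X$, the iterates almost never converge to a regular KKT point with an active curved constraint (Theorem 4.1). This includes global minimizers. For one second-order cone no regularity is needed (Corollary 4.4).
- On the strongly convex subproblem over a simple cone with generic data, the algorithm almost surely misses the optimal value whenever the unconstrained solution is infeasible (Theorem 4.5).
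- Over one second-order cone, the full algorithm almost surely misses the optimal value if $X$ has full rank and its best approximation is unique, positive and not a partial singular sum (Theorem 5.1).

Near a strictly complementary active constraint, the small eigenvalues of a factor decay geometrically. Its dominant eigenspace turns at a speed bounded by their square roots. It therefore freezes, at a position that retains the randomness of the initialization.

As in proofs of saddle avoidance [LPP], we find a local null set and pull it back. The points avoided here, however, need not have any unstable direction. Our results concern the exact iteration, not the damped variant used in the experiments of [SV2], and they do not quantify the gap in the loss.

**Paper Organization.** Section 2 collects background. Section 3 analyzes the iteration near the boundary. Section 4 proves the results for general symmetric cones, and Section 5 treats second-order cones and regular polygons.

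## 2 Symmetric Cones and the SCMU Algorithm

**Euclidean Jordan algebras.** Let $\mathcal K$ be the cone of squares of a Euclidean Jordan algebra $\mathcal J$, with identity $e$, trace inner product and quadratic representation $P$. The *support* of $x\in\mathcal K$ is the sum of its spectral idempotents with nonzero eigenvalue. We use the following standard facts [FK, SV2].

- We have $P(P(x)y)=P(x)P(y)P(x)$. For interior $b,d$, the geometric mean $w=b\#d^{-1}$ is the unique interior solution of $P(w)d=b$.
- If $x$ has eigenvalues $\lambda_i$, then $P(x)$ acts as $\lambda_i\lambda_j$ on the corresponding Peirce spaces.
- Two elements of $\mathcal K$ are orthogonal exactly when their supports are. They then share a Jordan frame.
- In a simple algebra, the idempotents of a given rank form one orbit of the compact group of algebra automorphisms. This manifold has positive dimension unless it is $\{0\}$ or $\{e\}$.

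**The algorithm.** We run the algorithm on matrices $X$ with positive entries. A *state* is a tuple $z=(a_1,\dots,a_m,b_1,\dots,b_n)\in\mathcal K^{m+n}$. We write $Y_{ij}=\langle a_i,b_j\rangle$ and $E=Y-X$. The factor $b=b_j$ is updated by

$$b^+=P(b\#d^{-1})c,\qquad c=\sum_iX_{ij}a_i,\quad d=\sum_iY_{ij}a_i, \tag{1}$$

and the $a_i$ are updated symmetrically. A *sweep* $T$ updates all $a_i$ and then all $b_j$. Initializations are interior states, and "almost every" refers to Lebesgue measure.

Rescaling $b_j$ does not change $b_j^+$. Moreover, for $G=P(x)$ with $x$ interior, replacing $(b,c,d)$ by $(Gb,G^{-1}c,G^{-1}d)$ replaces $b^+$ by $Gb^+$.

**Stationary points.** A *block* $z_s$ is the component of one factor in one simple summand of $\mathcal J$. The update acts blockwise, and the gradient of $f$ in $z_s$ is $g_s=d_s-c_s$. A state is a *KKT point* if $g_s\in\mathcal K$ and $\langle g_s,z_s\rangle=0$ for all $s$. At a KKT point:

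- a block is *curved* if $z_s\ne0$ and $g_s\neq0$;
- a block is *strict* if $z_s+g_s$ is interior in its summand;
- the point is *full* if $\sum_ia_i$ and $\sum_jb_j$ are interior, or equivalently if all $c_s$ are;
- the point is *regular* if it is full and its curved blocks are strict.

The orthant has no curved blocks. Over products of second-order cones, every curved block is strict.

**The polar decomposition.** Matrix norms are Frobenius norms unless marked otherwise, and dots denote first-order variations. Write an invertible matrix as $Z=Q(Z)|Z|$, with $|Z|=(Z^{\sf T}Z)^{1/2}$.

Given $H\succ0$, every matrix splits uniquely as $R=\Pi_HR+\Omega H$, with $\Pi_HR$ symmetric and $\Omega$ skew. In an eigenbasis of $H$,

$$(\Pi_HR)_{ij}=\frac{h_iR_{ij}+h_jR_{ji}}{h_i+h_j},\qquad \Omega_{ij}=\frac{R_{ij}-R_{ji}}{h_i+h_j}.$$

Differentiating $Z=Q|Z|$ shows that the variation of $|Z|$ is $\Pi_{|Z|}(Q^{\sf T}\dot Z)$, and that $Q^{\sf T}\dot Q$ is the corresponding $\Omega$. This gives two known bounds (cf. [AY, L]), which are uniform in the conditioning:

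$$\|\Pi_HR\|\le\sqrt2\|R\|,\qquad \|\dot Q\|\le\sqrt2\|G\|\ \text{ if }\dot Z=GZ. \tag{2}$$

## 3 Deriving the Boundary Dynamics of the SCMU Algorithm

Fix a full KKT point $z^*$ and a nonempty set $\Gamma$ of strict curved blocks. Let $\mathcal I$ be the product, over $s\in\Gamma$, of the manifolds of idempotents with the rank of $z_s^*$. Nothing is assumed about the other blocks.

**Theorem 3.1.** *There is an open neighborhood $\mathcal U$ of $z^*$ with the following property. For every null set $\mathcal Z\subset\mathcal I$, the interior states whose trajectory stays in $\mathcal U$ and converges to a state with supports $(u_s)_{s\in\Gamma}\in\mathcal Z$ form a null set $\Lambda$. The same holds if the $a_i$ are held fixed.*

We first put the update in matrix form. In each block, apply the fixed change of coordinates $G=P((d_s^*)^{1/2})$. It acts on $\mathcal I$ by a diffeomorphism and makes $d_s^*=e$. Dropping the index $s$, set

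$$\Sigma=P(z_s^{1/2}),\qquad C=P(c_s),\qquad D=P(d_s).$$

Then (1) becomes $(\Sigma^+)^2=WCW$, where $W\succ0$ solves $WDW=\Sigma^2$. The solution is $W=\Sigma|D^{1/2}\Sigma|^{-1}\Sigma=D^{-1/2}Q(D^{1/2}\Sigma)\Sigma$. Hence

$$\Sigma^+=\Phi(\Sigma,C,D):=|M\Sigma|,\qquad M=C^{1/2}D^{-1/2}Q(D^{1/2}\Sigma). \tag{3}$$

Since $z_s=\Sigma e$, the matrices $C,D$ are polynomials in the tuple of all the $\Sigma$'s. Thus (3) extends $T$ to all tuples of positive definite matrices near the one given by $z^*$.

At $z^*$ we have $D^*=I$ and $c_s^*=e-g_s^*$. By the Peirce decomposition, $C^*=I\oplus C_0$ with respect to $\operatorname{ran}\Sigma^*\oplus\ker\Sigma^*$. The number $\rho_*=\|C_0\|_{\rm op}^{1/2}$ is at most $1$, and it is less than $1$ for a strict block.

For $\Sigma$ near $\Sigma^*$, let $\theta$ be the spectral projector onto its $\operatorname{rank}\Sigma^*$ largest eigenvalues. Put

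$$\bar\theta=I-\theta,\qquad S=\bar\theta\Sigma\bar\theta,\qquad \sigma=\|S\|_{\rm op}.$$

Both $\theta$ and $S$ are smooth in $\Sigma$. Let $v$ be the norm of a variation of the inputs of (3). We need the following estimates as $(\Sigma,C,D)\to(\Sigma^*,C^*,I)$ with $\Sigma\succ0$, in which $\mathcal L$ is a fixed linear map:

$$\Sigma^+\to\Sigma^*,\qquad \sigma^+\le(\rho_*+o(1))\,\sigma, \tag{4}$$

$$\dot\Sigma^+=\dot\Sigma+\mathcal L(\dot C-\dot D)+O(\|\dot S\|)+o(v), \tag{5}$$

$$\|\dot S^+\|+\|\dot\theta^+-\dot\theta\|=O(\|\dot S\|+\sigma v). \tag{6}$$

We also need that, for every $\rho>\rho_*$ and every sufficiently large fixed $q$, the result of $q$ consecutive updates satisfies

$$\|\dot S_q\|\le\rho^q\|\dot S\|+O(\sigma v). \tag{7}$$

In (7), $v$ includes the variations of all $q$ pairs $(C,D)$. These estimates are proved in Lemmas 3.3 and 3.5.

*Proof of Theorem 3.1.* We may assume that $\mathcal Z$ is Borel. Fix $\rho<1$ exceeding $\rho_*$ for every block in $\Gamma$. Let $\mathcal U$ correspond to a ball of small radius $\varepsilon$ in the $\Sigma$ coordinates. Write $\Delta_k$ for the difference, in these coordinates after $k$ sweeps, of two trajectories starting in $\Lambda$.

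*Step 1: the trajectories separate slowly.* Let $x$ collect the compressions of the $\Sigma$'s to the spaces $\ker\Sigma^*$, and let $y$ collect the remaining entries. Then $\dot S=\dot x+o(v)$. By (5) and (6), one sweep gives $\dot y^+=F\dot y+O(\|\dot x\|)+o(v)$ for a fixed matrix $F$.

Choose $1<\mu_0<\mu<\mu_1$ such that $\rho\mu<1$ and $F$ has no eigenvalue with modulus in $(1,\mu_1]$. Split $y=y^c+y^u$ spectrally, and choose norms with $\|Fy^c\|\le\mu_0\|y^c\|$ and $\|Fy^u\|\ge\mu_1\|y^u\|$. Take $q$ such that (7) holds with rate $\mu_0$ in all blocks and with rate $\rho$ in $\Gamma$. Integration along segments gives

$$\|\Delta x_q\|\le\mu_0^q\|\Delta x\|+o(\|\Delta\|),\qquad \Delta y_q=F^q\Delta y+O(\|\Delta x\|)+o(\|\Delta\|).$$

Put $\alpha=\|\Delta y^c\|+L\|\Delta x\|$ and $\beta=\|\Delta y^u\|$. Taking $L$ large and then $\varepsilon$ small, we obtain

$$\alpha_q\le\mu_0^q\alpha+\eta(\alpha+\beta),\qquad \beta_q\ge\mu_1^q\beta-\eta(\alpha+\beta),$$

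where $\mu_0^q+2\eta\le\mu^q\le\mu_1^q-2\eta$.

If $\beta>\alpha$ at some time, this persists at every $q$-th sweep and $\beta$ grows geometrically. That is impossible in $\mathcal U$. So $\beta\le\alpha$ always, whence $\alpha_q\le\mu^q\alpha$ and

$$\|\Delta_{kq}\|=O(\mu^{kq}\|\Delta_0\|). \tag{8}$$

*Step 2: the supports freeze.* Fix a block in $\Gamma$. Join two tuples by a path that first rotates this block until the projectors $\theta$ agree, and then follows a segment. Let $\sigma$ be the larger of its two endpoint values, which bounds $\|S\|_{\rm op}$ along the path.

The path has length $O(\|\Delta\|)$, and $S$ travels a distance at most $\|\Delta S\|+O(\sigma\|\Delta\|)$. Integrating (7) and $q$ iterates of (6) gives

$$\|\Delta S_q\|\le\rho^q\|\Delta S\|+O(\sigma\|\Delta\|),\qquad \|\Delta\theta_q-\Delta\theta\|=O(\|\Delta S\|+\sigma\|\Delta\|).$$

By (4), $\sigma_k=O(\varepsilon\rho^k)$. With (8), this gives $\sum_k\sigma_{kq}\|\Delta_{kq}\|=O(\varepsilon\|\Delta_0\|)$. Summing the two inequalities along the trajectories yields

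$$\|\Delta\theta_\infty-\Delta\theta_0\|=O(\|\Delta S_0\|+\varepsilon\|\Delta_0\|), \tag{9}$$

with a constant independent of $\varepsilon$.

*Step 3: rotating the initialization.* The product of the automorphism groups of the blocks in $\Gamma$ acts transitively on $\mathcal I$. In its Lie algebra, let $\mathfrak m$ be a complement to the stabilizer of the supports of $z^*$. Then $\dim\mathfrak m=\dim\mathcal I$.

Take $z$ near $z^*$ and small $\xi,\xi'\in\mathfrak m$ with $e^\xi z,e^{\xi'}z\in\Lambda$. The group acts on $\Sigma$ by orthogonal conjugation, so

$$\|\Delta_0\|=O(\|\xi-\xi'\|),\qquad \|\Delta S_0\|=O(\varepsilon\|\xi-\xi'\|).$$

Also $\theta=P(u)$, where $u$ is the dominant spectral idempotent, and $u\mapsto P(u)$ is an embedding. Taken over all blocks in $\Gamma$, this gives $\|\Delta\theta_0\|\ge\kappa\|\xi-\xi'\|$ for a fixed $\kappa>0$. For small $\varepsilon$, (9) now implies $\|\Delta\theta_\infty\|\ge\frac\kappa2\|\xi-\xi'\|$.

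Thus the small $\xi$ with $e^\xi z\in\Lambda$ form a Lipschitz image of a subset of $\mathcal Z$, which is a null set. Each $e^\xi$ preserves volume, so Fubini's theorem in $(z,\xi)$ shows that $\Lambda$ is null. The argument is unchanged when the $a_i$ are fixed. ∎

To prove the estimates, we compare $\Phi$ with the simpler map

$$\mathcal N_C(\Sigma)=\Phi(\Sigma,C,I)=(\Sigma C\Sigma)^{1/2}.$$

For two sequences of positive definite matrices, write $\Sigma\sim\Sigma'$ if $\Sigma\Sigma'^{-1}\to I$.

**Lemma 3.2.** *If $C,C'\to C^*$, $D\to I$ and $\Sigma\sim\Sigma'$, then $\Phi(\Sigma,C,D)\sim\mathcal N_{C'}(\Sigma')$ and $\partial_\Sigma\Phi(\Sigma,C,D)-\mathrm d\mathcal N_{C'}(\Sigma')\to0$. In particular, $\partial_\Sigma\Phi$ stays bounded.*

*Proof.* Suppose that $ZZ'^{-1}\to I$, and put $H=|Z|$, $H'=|Z'|$. By (2), $Q(Z)-Q(Z')\to0$, so $H\sim H'$. Transposing gives $H'=H(I+o(1))$. If $R=\Pi_HR+\Omega H$, then $\Omega H'=\Omega H+o(\|R\|)$, so $\Pi_H-\Pi_{H'}\to0$. The derivatives of $|\cdot|$ at $Z$ and $Z'$ therefore differ by $o(1)$.

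Apply this with $Z=D^{1/2}\Sigma$ and $Z'=\Sigma$. We get $Q\to I$ and $\dot QH=\dot Z-Q\dot H=o(\|\dot\Sigma\|)$, hence $\dot Q\Sigma=o(\|\dot\Sigma\|)$. So $M\to(C^*)^{1/2}$, and the variation of $M\Sigma$ is $C'^{1/2}\dot\Sigma+o(\|\dot\Sigma\|)$. A second application, with $Z=M\Sigma$ and $Z'=C'^{1/2}\Sigma'$, finishes the proof. ∎

**Lemma 3.3.** *Estimates (4), (5) and (6) hold.*

*Proof.* Put $B=\Sigma^2$. Then $B^+=\Sigma M^{\sf T}M\Sigma\to(\Sigma^*)^2$ and

$$\|\Sigma^+\bar\theta\|_{\rm op}=\|M\bar\theta S\|_{\rm op}\le(\rho_*+o(1))\sigma .$$

The Courant–Fischer theorem gives (4). The same bound gives $\theta^+\bar\theta=O(\sigma)$, and hence $\theta^+-\theta=O(\sigma)$.

Next vary only $C$ and $D$. By (2), $\dot M$ and $\dot W$ are $O(v)$. Since $\Sigma(\Sigma^+)^{-1}$ is bounded, $\dot B^+=\Sigma^+R\Sigma^+$ with $R=O(v)$. Furthermore $B^+=B+W(C-D)W$, where $W\to\Sigma^*$ and $(C-D)W\to0$. Hence also $\dot B^+=\Sigma^*(\dot C-\dot D)\Sigma^*+o(v)$.

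Now allow in addition a variation with $\bar\theta\dot\Sigma\bar\theta=0$. Then $\dot B=\xi B+B\xi^{\sf T}$ for $\xi=(I-\theta/2)\dot BB^{-1}\theta=O(v)$. Differentiating the identity

$$B^+(GBG^{\sf T},C,D)=G\,B^+(B,G^{\sf T}CG,G^{\sf T}DG)\,G^{\sf T}$$

and using $(C^*-I)\Sigma^*=0$, we obtain

$$\dot B^+=\xi B^++B^+\xi^{\sf T}+\Sigma^+R\Sigma^+=\dot B+\Sigma^*(\dot C-\dot D)\Sigma^*+o(v),$$

again with $R=O(v)$.

In an eigenbasis of $\Sigma^+$, with eigenvalues $s_i$, we have $\dot\Sigma^+_{ij}=\dot B^+_{ij}/(s_i+s_j)$. When both eigenvalues are small, the first expression for $\dot B^+$ makes this $O(\sigma v)$. For the other entries the denominator is bounded below, and the second expression gives (5).

For $s_i$ small and $s_j$ large,

$$\dot\theta^+_{ij}=\dot B_{ij}^+/(s_j^2-s_i^2)=\xi_{ij}+O(\sigma v).$$

So $\dot\theta^+=\bar\theta^+\xi\theta^++\theta^+\xi^{\sf T}\bar\theta^++O(\sigma v)$. The same formula holds without the superscripts, and thus $\dot\theta^+-\dot\theta=O(\sigma v)$.

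Finally, every variation satisfies $\dot S=\bar\theta\dot\Sigma\bar\theta+O(\sigma v)$. In particular $\dot S^+=O(\sigma v)$ for the variations considered so far. By Lemma 3.2, the remaining component $\bar\theta\dot\Sigma\bar\theta$ contributes $O(\|\dot S\|+\sigma v)$ to each quantity. This proves (5) and (6). ∎

Estimate (7) is more delicate, because applying (2) directly would lose a factor $\sqrt2$ at every step.

**Lemma 3.4.** *Let $C\succ0$ and $\rho>\|C\|_{\rm op}^{1/2}$. There is a constant $K$ such that $\|\mathrm d\mathcal N_C^k(\Sigma)\|_{\rm op}\le K\rho^k$ for all $\Sigma\succ0$ and all $k$.*

*Proof.* Write $\Sigma_k=\mathcal N_C^k(\Sigma)$, so that $\Sigma_{k+1}=N_k\Sigma_k$ with $N_k^{\sf T}N_k=C$. The derivative at step $k$ is $\mathcal D_kH=\Pi_{\Sigma_{k+1}}(N_kH)$. By (2) these operators are uniformly bounded.

For the norm $\operatorname{tr}(R\Sigma_{k+1}^{-1}R^{\sf T})^{1/2}$, the projection $\Pi_{\Sigma_{k+1}}$ is orthogonal, and left multiplication by $N_k$ has norm $\|C\|_{\rm op}^{1/2}$. So each $\mathcal D_k$ has spectral radius at most $\|C\|_{\rm op}^{1/2}$. We show that $\mathcal D_k$ varies slowly at all but boundedly many steps.

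The Cauchy–Schwarz inequality for $\Sigma$ and $\Sigma^{1/2}C\Sigma^{1/2}$ reads

$$(\operatorname{tr}\Sigma_1^2)^2\le\operatorname{tr}\Sigma_0^2\cdot\operatorname{tr}\Sigma_2^2, \tag{10}$$

with equality only if $C$ is scalar. Exterior powers obey the same recursion, with $\wedge^pC$ in place of $C$. Hence each sequence $\ell_p(k)=\log\operatorname{tr}\wedge^p\Sigma_k^2$ is convex. Its increments are bounded in terms of $C$, and so is the sum of its second differences.

*Claim.* If the second differences of all $\ell_p$ at $k=0,1,2$ tend to zero along a sequence of starting matrices, then $\mathcal D_1-\mathcal D_0\to0$.

To see this, work in an eigenbasis of $\Sigma_0$ and pass to a subsequence. We may assume that $C,N_0,N_1$ converge and that $\Sigma_0=G_0\mathcal T$. Here $\mathcal T=\operatorname{diag}(t_1I,\dots,t_lI)$ with $t_{i+1}/t_i\to0$, and $G_0$ is diagonal with a positive definite limit. Then $\Sigma_k=G_k\mathcal T$, where $G_{k+1}=N_kG_k$.

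Since $\Sigma_k$ is symmetric, the limit of $G_k$ is block upper triangular, with positive definite diagonal blocks $H_{k,i}$. So the limits of $N_0,N_1$ are block upper triangular. The limit of $N_1N_0^{-1}$ is also orthogonal, hence block diagonal. It follows that $C_i=\lim (N_k)_{ii}^{\sf T}(N_k)_{ii}$ is the same for $k=0,1$, and that $H_{k+1,i}=\mathcal N_{C_i}(H_{k,i})$.

Let $p$ be one more than the total size of the first $i-1$ blocks. Expanding in minors shows that, up to an additive term independent of $k$,

$$\ell_p(k)=\sum_{h<i}\log\det H_{k,h}^2+\log\operatorname{tr}H_{k,i}^2+o(1).$$

The determinant terms are affine in $k$. So equality holds in (10) for block $i$, and $C_i=\gamma_i^2I$ for some $\gamma_i>0$. Consequently $H_{k+1,i}=\gamma_iH_{k,i}$, and $N_0,N_1$ have the same limit.

Lastly, fix $Z$ and put $R=Z-\Pi_{\Sigma_k}Z$. The matrix $\Sigma_kR=\mathcal TG_k^{\sf T}R$ is skew. Thus every limit of $R$ is block lower triangular, with $H_{k,i}R_{ii}$ skew. Together with the symmetry of $Z-R$, these conditions determine the limit, and they are unaffected by rescaling $H_{k,i}$. Hence $\Pi_{\Sigma_2}-\Pi_{\Sigma_1}\to0$, which proves the claim.

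We finish with the usual argument for slowly varying systems [D]. By compactness and Cauchy's resolvent formula, there is an $L$ with $\|\mathcal D_k^L\|_{\rm op}\le\rho^L/2$ for all $k$ and $\Sigma$. So, for some $\eta>0$, any product of $L$ consecutive operators whose successive differences are at most $\eta$ has norm at most $\rho^L$. By the claim, the number of differences exceeding $\eta$ is bounded independently of $\Sigma$. Grouping the operators in runs of length $L$ proves the lemma. ∎

**Lemma 3.5.** *Estimate (7) holds.*

*Proof.* The proof of Lemma 3.3 gives $\dot S^+=\mathcal E\dot S+O(\sigma v)$, where $\mathcal E=\mathrm dS(\Sigma^+)\circ\partial_\Sigma\Phi$. Therefore

$$\dot S_q=\mathcal E_{q-1}\cdots\mathcal E_0(\bar\theta\dot\Sigma\bar\theta)+O(\sigma v).$$

Conjugate $C^*$ by a rotation that tends to $I$ and takes $\theta^*$ to $\theta$, and call the result $C'$. By Lemma 3.2, the product of the $\mathcal E_k$ differs by $o(1)$ from the corresponding product along the orbit of $\Sigma$ under $\mathcal N_{C'}$.

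That orbit is block diagonal with respect to $\theta$. On the $\bar\theta$ block, the product is a rotated copy of $\mathrm d\mathcal N_{C_0}^q$. Now apply Lemma 3.4 with a rate between $\rho_*$ and $\rho$. ∎

## 4 Limitations of the SCMU Algorithm

**Theorem 4.1.** *Let $\mathcal K$ be any symmetric cone. For almost every $X\in\mathbb R_+^{m\times n}$, the initializations from which the SCMU algorithm converges to a regular KKT point with a curved block form a null set.*

*Proof.* The *type* of a KKT point records the ranks of its blocks and its set $\Gamma$ of curved blocks. There are finitely many types. For a type with $\Gamma\ne\emptyset$, let $\mathcal Z_X\subset\mathcal I$ consist of the supports $(u_s)_{s\in\Gamma}$ of the regular KKT points of that type. By Lemma 4.2 below, we may assume that every $\mathcal Z_X$ is null and that $X$ has full rank.

Cover the regular KKT points of each such type by countably many neighborhoods from Theorem 3.1, and take $\mathcal Z=\mathcal Z_X$. Every trajectory in question eventually enters one of the resulting null sets $\Lambda$. Since $\mathcal U$ is open and $T$ ignores the scales of the $a_i$, a point of $\Lambda$ stays in $\Lambda$ under small rescalings of the $a_i$. If $n\le m$, Lemma 4.3(i) finishes the proof.

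If $m<n$, the iterates after the first half-sweep are those of the algorithm for $X^{\sf T}$. Its exceptional set is null by the previous case, and is invariant under rescaling the $b_j$. So Lemma 4.3(ii) applies. ∎

**Lemma 4.2.** *For each type with $\Gamma\neq\emptyset$, the set $\mathcal Z_X$ is null for almost every $X$.*

*Proof.* Suppose not. Then the semialgebraic set $\{(X,u):u\in\mathcal Z_X\}$ has interior points. Semialgebraic selections exist and are $C^1$ on a dense open set [vdD]. So on some product of connected open sets there is a $C^1$ family $z(X,u)$ of regular KKT points of this type, with supports $u$.

Along any curve in this family, $\langle g_s(0),z_s(t)\rangle$ is nonnegative and vanishes at $t=0$. Hence $\langle g_s,\dot z_s\rangle=0$. The loss $\phi(X,u)$ at $z(X,u)$ therefore satisfies $\partial_u\phi=0$ and $\nabla_X\phi=-E$. It follows that the residual $E$ does not depend on $u$.

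By symmetry, assume that some $s_0\in\Gamma$ is a block of a factor $b_j$. Fix $X$, and take members $z,z'$ of the family whose supports $u,u'$ differ exactly at $s_0$. As they share $E$,

$$\sum_{s\text{ a block of some }b_j}\langle g_s,z_s'\rangle=\sum_{i,j}E_{ij}\langle a_i,b_j'\rangle=\sum_{s\text{ a block of some }a_i}\langle z_s,g_s'\rangle .$$

Every term on the right vanishes. Indeed, for $s\in\Gamma$ the blocks $z_s,z_s'$ have the same support. For $s\notin\Gamma$, either $g_s'=0$ or $z_s'=z_s=0$.

The terms on the left are nonnegative, so $\langle g_{s_0},z'_{s_0}\rangle=0$. Strictness and equality of ranks now force $u'_{s_0}=u_{s_0}$, a contradiction. ∎

**Lemma 4.3.** *Let $X$ have full rank.*

*(i) Suppose $n\le m$. Let $\Lambda$ be a null set of interior states, each of which stays in $\Lambda$ under sufficiently small rescalings of the $a_i$. Then $\bigcup_kT^{-k}\Lambda$ is null.*

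*(ii) Suppose $m<n$. A null set that is invariant under rescaling the $b_j$ has null preimage under the first half-sweep.*

*Proof.* Let $\mathcal Q_A$ and $\mathcal Q_B$ be the connected manifolds of interior states modulo rescaling of the $a_i$ and of the $b_j$, respectively. By Fubini's theorem, the given sets have null images in them. The half-sweeps induce analytic maps $\mathcal Q_A\to\mathcal Q_B\to\mathcal Q_A$.

An analytic map on a connected manifold that is a submersion somewhere is one almost everywhere, so it pulls null sets back to null sets. It suffices to find such a point for the composite in case (i), and for the first map in case (ii).

Consider the invariant family $a_i=\alpha_ie$, $b_j=\beta_je$. When all factors of one kind are multiples of $e$, updating the others does not change their rays. So along this family, the derivative induced on the rays is triangular with identity diagonal blocks.

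Within the family, the first map and the composite are

$$\beta\mapsto\frac{X\beta}{\langle e,e\rangle\|\beta\|^2}\qquad\text{and}\qquad\beta\mapsto\frac{\|\beta\|^2}{\|X\beta\|^2}X^{\sf T}X\beta .$$

The first is a submersion if $X$ has rank $m$. The second is homogeneous of degree one and acts on rays by $X^{\sf T}X$, so it is a local diffeomorphism if $X$ has rank $n$. ∎

Call $Y$ a *partial singular sum* of $X$ if it is the sum of some of the terms in a singular value decomposition of $X$. This holds whenever $Y^{\sf T}E=0$ and $EY^{\sf T}=0$, because decompositions of $Y$ and $-E$ can then be concatenated. Write $\mathbb L_\nu=\{(t,x)\in\mathbb R\times\mathbb R^\nu:\|x\|\le t\}$, with $\nu\ge2$.

**Corollary 4.4.** *Let $\mathcal K$ be simple. For almost every $X$ and almost every initialization, if the iterates converge to a regular KKT point, then its matrix $Y$ is a partial singular sum of $X$. For $\mathcal K=\mathbb L_\nu$, the word "regular" can be omitted.*

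*Proof.* At a full KKT point no factor vanishes, since its gradient would be $-c\notin\mathcal K$. If there is no curved block, all gradients therefore vanish. This gives $Y^{\sf T}E=0$ and $EY^{\sf T}=0$.

For $\mathbb L_\nu$, full KKT points are regular. At a KKT point that is not full, one family of factors lies on a single ray, so $Y=\alpha\beta^{\sf T}$ with $\alpha,\beta\ge0$. Assume $Y\neq0$. A zero row or column would again give a gradient $-c\notin\mathcal K$, so $\alpha,\beta>0$. Complementarity then reads $E^{\sf T}\alpha=0$ and $E\beta=0$. ∎

We turn to the convex subproblem, where convergence of the loss to its minimum forces convergence of the iterates.

**Theorem 4.5.** *Let $a_1,\dots,a_m\in\operatorname{int}\mathcal K$ span $\mathcal J$, let $\mathcal Ab=(\langle a_i,b\rangle)_i$, and let $x>0$. Let $b^*$ minimize $f(b)=\frac12\|\mathcal Ab-x\|^2$ over $\mathcal K$. If $b^*$ has a strict curved block, then for almost every $b_0$ the SCMU iterates satisfy*

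$$\lim_k f(b_k)>f(b^*).$$

*For simple $\mathcal K$, the hypothesis holds for almost every $x$ whose unconstrained least-squares solution lies outside $\mathcal K$. For $\mathbb L_\nu$ it holds for every such $x$.*

*Proof.* By strong convexity, $f(b_k)\to f(b^*)$ implies $b_k\to b^*$. Apply Theorem 3.1 with $\mathcal Z$ a single point. As in Lemma 4.3, it remains to show that the map induced on the slice $\{b\in\operatorname{int}\mathcal K:\operatorname{tr}b=1\}$ is a submersion somewhere.

Since $b^+=P(w)c$ and $b=P(w)d$, the Hilbert distance between $b^+$ and $b$ equals that between $c$ and $d$. This is at most the finite Hilbert diameter $R$ of the cone generated by the $a_i$.

Hilbert balls are compact and convex. So on the boundary of a ball of radius $R+1$, the linear homotopy from the identity to our map avoids the center. By degree theory the center lies in the image. The map is thus surjective, and Sard's theorem gives the required point.

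Now let $\mathcal K$ be simple and the unconstrained solution infeasible. Then $b^*$ and its gradient $g$ are both nonzero, which settles the case of $\mathbb L_\nu$. In general, $b^*$ is the projection of $y=b^*-g$ onto $\mathcal K$. Hence $\mathcal A^{\sf T}x=\mathcal A^{\sf T}\mathcal Ab^*-g$ is a Lipschitz function of $y$. Strictness fails only if $\det y=0$, which confines $\mathcal A^{\sf T}x$, and therefore $x$, to a null set. ∎

## 5 Second-Order Cones and Regular $n$-gons

### 5.1 A gap in the loss

Theorem 4.1 does not exclude divergent trajectories whose loss tends to the minimum $f^*$. Over $\mathbb L_\nu$ we can exclude these as well, under a positivity assumption.

If $h=\sum_ia_i$ is interior, we can *normalize* a state by applying $P(h^{-1/2})$ to the $a_i$ and $P(h^{1/2})$ to the $b_j$. This makes $\sum_ia_i=e$, and changes neither $Y$ nor its later iterates. Normalized states with bounded $Y$ are bounded, because $\operatorname{tr}b_j=\sum_iY_{ij}$. Hence the factorizable matrices form a closed set. In particular, almost every $X$ has a unique best approximation in that set.

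**Theorem 5.1.** *Let $\mathcal K=\mathbb L_\nu$. Let $X>0$ have full rank and a unique best approximation $Y^*$. Suppose that $Y^*$ has positive entries and is not a partial singular sum of $X$. Then $\lim_kf(T^kz)>f^*$ for almost every initialization $z$.*

*Proof.* By the proof of Corollary 4.4, every minimizer is full, has no zero factor, and has a curved factor. The set $\Gamma$ of curved factors depends only on $Y^*$. Indeed, the $j$-th column sum of $Y^{\sf T}E$ is $\langle\sum_lb_l,g_{b_j}\rangle$, which is positive exactly when $b_j$ is curved, and likewise for the $a_i$.

*Step 1: smooth coordinates.* Represent each factor $b$ by the point $(b,\delta)$, with $\delta=\sqrt{\det b}$, of the manifold $\{\det b=\delta^2,\ \operatorname{tr}b>0\}$. The square-root formula in rank two gives

$$b\#d^{-1}=\frac{b+\delta\sqrt{\det d}\;d^{-1}}{\big(\langle b,d\rangle+2\delta\sqrt{\det d}\big)^{1/2}},\qquad \delta^+=\delta\sqrt{\frac{\det c}{\det d}}. \tag{11}$$

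If $\delta=0$, then $b^+=\frac{\langle b,c\rangle}{\langle b,d\rangle}b$.

Let $\tilde T$ be a sweep followed by normalization. By (11), it extends smoothly to a neighborhood of the compact set $\mathcal M$ of normalized minimizers, and it fixes $\mathcal M$ pointwise. It multiplies each $\delta_s$ by a smooth function $\gamma_s$. On $\mathcal M$ we have $\gamma_s\le1$, with strict inequality for $s\in\Gamma$.

*Step 2: slow growth of derivatives.* At $\zeta\in\mathcal M$, consider the invariant submanifold on which the $\delta_s$ that vanish at $\zeta$ are zero. The eigenvalues of $\mathrm d\tilde T(\zeta)$ normal to it are the corresponding $\gamma_s\le1$.

A tangential eigenvalue of modulus greater than $1$ would give a nonconstant backward orbit in this submanifold converging to $\zeta$, by the unstable manifold theorem [HPS]. The loss is non-increasing there, by [SV2] and continuity. The orbit would thus consist of minimizers, which are fixed points. This is a contradiction, so the spectral radius is at most $1$.

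Fix $\rho<1$ exceeding all $\gamma_s$, $s\in\Gamma$, on $\mathcal M$, and fix $\mu>1$ with $\rho\mu<1$. By compactness, $\|\mathrm d\tilde T^q\|\le\mu^q$ near $\mathcal M$ for some $q$.

Let $\mathcal V$ be the set of normalized interior states with $f<f^*+\eta$. It is open and forward invariant, and it lies in any prescribed neighborhood of $\mathcal M$ when $\eta$ is small. Write $\delta=(\delta_s)_{s\in\Gamma}$. Along trajectories in $\mathcal V$, a variation of norm $v$ satisfies

$$\|\dot z_k\|=O(\mu^kv),\qquad \|\delta_k\|\le\rho^k\|\delta_0\|,\qquad \|\dot\delta_{k+1}\|\le\rho\|\dot\delta_k\|+O\big((\rho\mu)^k\|\delta_0\|v\big). \tag{12}$$

*Step 3: a frozen invariant.* Let $\chi$ be the vector of cross-ratios $Y_{ij}Y_{i'j'}/(Y_{ij'}Y_{i'j})$ over curved factors $a_i,a_{i'},b_j,b_{j'}$. The function $\chi\circ\tilde T-\chi$ vanishes when $\delta=0$, since these factors are then only rescaled before normalization. Its variation is therefore $O(\|\dot\delta\|+\|\delta\|\|\dot z\|)$. By (12), $\chi_\infty=\lim_k\chi\circ\tilde T^k$ is $C^1$ on $\mathcal V$, and

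$$\dot\chi_\infty=\dot\chi+O(\|\dot\delta_0\|+\|\delta_0\|v). \tag{13}$$

We claim that every point of $\mathcal M$ has a variation with $\dot\delta=0$ and $\dot\chi\ne0$. For all $x\in\mathcal J$,

$$\sum_j\langle x,g_{b_j}\rangle\operatorname{tr}b_j=\sum_{i,j}E_{ij}\langle x,a_i\rangle\operatorname{tr}b_j=\sum_i\langle x,a_i\rangle\operatorname{tr}g_{a_i}.$$

Taking $x=e$ shows that both families contain curved factors. Suppose all curved $a_i$ lay on one ray, and take a nonzero $x\in\mathcal K$ orthogonal to it. Then every $g_{b_j}$ would lie on that ray, giving $Y^*_{ij}=0$ for curved $a_i,b_j$. So there are non-parallel curved factors $a_i,a_{i'}$, and likewise $b_j,b_{j'}$.

The gradient in $b_j$ of the logarithm of their cross-ratio is $a_i/Y_{ij}-a_{i'}/Y_{i'j}$. It is not a multiple of the normal $g_{b_j}$, because $a_i,a_{i'},g_{b_j}$ lie on three distinct extreme rays and are therefore independent. Moving $b_j$ along the boundary proves the claim.

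By (13) and compactness, the derivative of $\chi_\infty$ vanishes nowhere on $\mathcal V$ when $\eta$ is small. Its level sets are thus null. If the loss tends to $f^*$, then $Y\to Y^*$, which prescribes the value of $\chi_\infty$. Normalization is a submersion, so the states with $f<f^*+\eta$ and limiting loss $f^*$ form a null set. Lemma 4.3 now applies exactly as in Theorem 4.1. ∎

### 5.2 Regular $n$-gons

We finish by checking the hypotheses near the test matrices of [SV2]. The regular $n$-gon has the slack matrix

$$(X_n)_{ij}=\cos\frac\pi n-\cos\frac{(2i-2j+1)\pi}n.$$

**Corollary 5.2.** *Let $n\ge4$ and $\mathcal K=\mathbb L_\nu$. For almost every positive $X$ in a neighborhood of $X_n$, and almost every initialization, the limiting SCMU loss exceeds $f^*$.*

*Proof.* Separating the first coordinate of the factors writes a factorizable matrix as $Y=R+R'$, where $R$ has rank at most one and the nuclear norm of $R'$ is at most $\|R\|$. Mirsky's inequality [Mi] says that the distance between two matrices in a unitarily invariant norm is at least the corresponding distance between their ordered singular values. Hence

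$$\|R\|\ge\|R\|-\sigma_1(Y)+\sigma_2(Y)+\sigma_3(Y),$$

that is, $\sigma_1(Y)\ge\sigma_2(Y)+\sigma_3(Y)$.

Put $t=1-\cos(\pi/n)$. The nonzero singular values of $X_n$ are $n(1-t)>n/2=n/2$. Projecting them onto this half-space gives $\|X_n-Y\|\ge nt/\sqrt3$. Equality requires a simultaneous ordered singular value decomposition, so it holds only for

$$Y^*_{ij}=\Big(1-\frac{2t}3\Big)\Big(1-\cos\frac{(2i-2j+1)\pi}n\Big).$$

This matrix factors over $\mathbb L_2$, has positive entries, and satisfies $\sigma_1(Y^*)>\sigma_1(X_n)$. The best approximations of nearby matrices are close to $Y^*$. They are therefore positive and are not partial singular sums, and Theorem 5.1 applies. ∎

For $n=4,5,6,8$, the optimal relative errors $\|X_n-Y^*\|/\|X_n\|$ are approximately $0.169$, $0.103$, $0.069$ and $0.038$, for every $\nu\ge2$. They agree, to the reported precision, with the smallest single-cone errors obtained with damping and restarts in [SV2].
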